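\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[An exact convex program for Calder\'on's problem]{An exact convex program for Calder\'on's problem when the log-conductivity is a convergent power series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The modified output least-squares functional makes coefficient identification in the pure Neumann problem convex, but it requires interior data. We show that full boundary data suffice if the logarithm of the true coefficient is given by a single power series on a ball containing the closure of the domain. On every bounded Lipschitz domain in dimension $d\geq2$, such a coefficient is the unique minimizer of an explicit linear cost among all nonnegative bounded measurable coefficients whose Neumann-to-Dirichlet form does not exceed the measured one. The cost depends on the coefficient only through a bound for the series, which need not be small. If the competitors are bounded above, noise of size $\delta$ causes an $L^2$ error $O(\sqrt\delta)$, and a restriction to polynomial currents adds an error that decays geometrically in their degree. On polyhedra we obtain a convergent semidefinite program. The condition on the radius is sharp for domains such as balls and polyhedra: if the series is controlled only on a closed ball that does not contain the domain, no convex cost gives exact recovery under the same constraint, even near a constant coefficient.

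\smallskip\noindent
\textsc{Mathematics Subject Classification}\quad 35R30, 49N45, 65N21, 90C22.
\end{abstract}

\maketitle

\section{Introduction}

The recovery of a coefficient in a linear elliptic equation is a nonlinear problem, and an optimization method for it is easiest to trust when it is convex. Convex objectives have long been available for interior data. For boundary data, that is, for Calder\'on's problem \cite{Cal}, the exact convex formulations known to us either involve finitely many unknowns or rest on conditions that have not been verified.

The model is the pure Neumann problem on a bounded connected Lipschitz domain $\Omega\subset\R^d$, $d\geq2$:
\begin{equation}\label{Neu}
\nabla\cdot(a\nabla u)=0\ \text{ in }\Omega,\qquad a\,\partial_nu=g\ \text{ on }\partial\Omega .
\end{equation}
Its weak form is $T(a,u,v)=g(v)$, where $T(a,u,v):=\int_\Omega a\nabla u\cdot\nabla v$. We write $\Lambda(a)[g]=g(u)$ for the Neumann-to-Dirichlet form. Given an interior measurement $z$ of the state, the modified output least-squares (MOLS) functional is
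\begin{equation}\label{MOLS}
T(a,u-z,u-z)=\int_\Omega a|\nabla z|^2-2g(z)+\Lambda(a)[g].
\end{equation}
It is due to Knowles \cite{Kno} and, in abstract form, to Gockenbach and Khan \cite{GK}, and it is convex in $a$. Clason, Khan, Sama and Tammer \cite{CKST} extended the method to forms that are merely nonnegative, for which the parameter-to-solution map is set-valued.

Our starting point is their formula for the derivative of the MOLS functional, in which the data appear only through $T(\cdot,z,z)$. For a family of experiments $(g_i,z_i)$, the only interior information that the method uses is therefore the single function $c=\sum_i|\nabla z_i|^2$. Suppose it were known in advance that the true coefficient $\bar a$ admits \emph{some} family of experiments producing a \emph{prescribed} function $c$. Then no interior measurement would be needed. The currents $g_i$ would not have to be known either, because they are Lagrange multipliers of the convex program
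\begin{equation}\label{P0}
\min\Big\{\int_\Omega c\,a\ :\ a\geq0,\quad \Lambda(a)[g]\leq\Lambda(\bar a)[g]\ \text{ for all }g\Big\}.
\end{equation}
The question is whether one function $c$ can serve for all members of a large class of coefficients.

We briefly review earlier work. Uniqueness in Calder\'on's problem was proved by Kohn and Vogelius \cite{KV} for analytic coefficients, and later for much larger classes \cite{SU,AP}. Direct reconstruction procedures also exist \cite{Nac}. Under bounds on finitely many derivatives, the stability is only logarithmic \cite{Ale,Man}.

Convex feasibility constraints of the type \eqref{P0} go back to Berryman and Kohn \cite{BK}. The result closest to ours is that of Harrach \cite{Har}. For coefficients that are piecewise constant on a known partition and obey known bounds, he proved that there exists a linear cost whose minimization under this constraint, within the same finite-dimensional class, returns $\bar a$. The cost is not constructed; see \cite{APPW} for a discussion and for its numerical estimation in the radial case. An explicit cost for finitely many inclusion conductivities is studied in \cite{Incl}, and a global solver for the discretized problem in \cite{Har2}. The convexification by Carleman weights in \cite{KLZ} applies to a truncated model. The lifting method of \cite{APS} requires a source condition that is left open there for boundary data.

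Here we solve the problem for an infinite-dimensional class. For a power series $f=\sum_nf_n$, with $f_n$ a real homogeneous polynomial of degree $n$, put
\begin{equation}\label{class}
|f|_\rho:=\sum_{n\geq0}\rho^n\max_{|x|=1}|f_n(x)|,\qquad
\cA(\rho,M):=\{e^\phi:\ |\phi|_\rho\leq M\}.
\end{equation}
Let $B_\rho$ be the ball of radius $\rho$ about the origin. If $\overline\Omega\subset B_\rho$, a dilation allows us to assume that
\begin{equation}\label{geom}
\Omega\subset B_r,\qquad r<1<\rho .
\end{equation}
The union of the classes $\cA(\rho,M)$ over $M$ contains $e^\phi$ for every real entire $\phi$. It is thus uniformly dense in the positive continuous functions on $\overline\Omega$. Our cost is
\begin{equation}\label{cost}
c_\tau:=\tfrac12\Delta w_\tau,\qquad w_\tau(x):=\frac{e^{\tau|x|^2}}{1-|x|^2}.
\end{equation}
The results are the following.
\begin{enumerate}
\item Assume \eqref{geom} and $\tau\geq\tau_0=\exp(C(d,\rho)(1+M^2))$. Then every $\bar a\in\cA(\rho,M)$ is the unique solution of \eqref{P0} with $c=c_\tau$ (Theorem~\ref{exact}). The competitors are all nonnegative functions in $L^\infty(\Omega)$. They need not be smooth or coercive, and there is no regularization term.
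\item Under the same assumptions and an upper bound on the competitors, data with noise level $\delta$ for polynomial currents of degree $N$ give an $L^2$ error $O(\sqrt\delta+r^{N/2})$ (Theorem~\ref{noise}). On polyhedra, a finite element version is a semidefinite program with an additional error $O(\sqrt h)$ (Theorem~\ref{fem}).
\item Suppose that $\partial\Omega$ lies in the zero set of a nonzero polynomial and that $\rho<\sup_\Omega|x|$. Then no convex cost gives exact recovery under the constraint of \eqref{P0}. This remains true if the true coefficient and the competitors are entire and close to $1$, both in $|\cdot|_\rho$ and uniformly on a fixed small complex neighborhood of $\overline\Omega$ (Theorem~\ref{sharp}).
\end{enumerate}
Statements (i) and (ii) rest on a sum-of-squares theorem: for every $a\in\cA(\rho,M)$ there are solutions $z_i$ of $\nabla\cdot(a\nabla z_i)=0$ with $\sum_i|\nabla z_i|^2=c_\tau$ in $B_1$ (Theorem~\ref{sos}). It is related in spirit to the results of Quillen \cite{Qui}, Catlin and D'Angelo \cite{CD}, and Reznick \cite{Rez}, where a positive polynomial becomes a sum of squares after multiplication by a high power of the norm. Here the functions that are squared must also solve an equation with variable coefficients.

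Section~\ref{sec:frame} fixes the variational setting, and Section~\ref{sec:sos} proves the sum-of-squares theorem. Section~\ref{sec:rec} treats exact and perturbed data, Section~\ref{sec:fem} the discretization, and Section~\ref{sec:sharp} the sharpness of the radius. Section~\ref{sec:end} lists limitations and open questions.

\section{Recasting the Boundary Problem in a Convex Framework}\label{sec:frame}

Let $V:=H^1(\Omega)$ and $A:=\{a\in L^\infty(\Omega):a\geq0\}$. Let $\cG$ be the space of boundary currents, that is, of all $g\in V^*$ that vanish on $H_0^1(\Omega)$ and on constants. It is a Hilbert space with the norm
\[
\|g\|_*:=\sup\{g(v):\ \|\nabla v\|_{L^2(\Omega)}\leq1\}.
\]
For $a\in A$ and $g\in\cG$, let $\cU(a,g)$ be the set of all $u\in V$ with $T(a,u,v)=g(v)$ for every $v\in V$. Since $a$ may degenerate, this set may be empty. We therefore use definitions that do not refer to a solution.

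\begin{definition}
For $a\in A$, $g\in\cG$ and $z\in V$, set
\begin{align*}
\Lambda(a)[g]&:=\sup_{v\in V}\{2g(v)-T(a,v,v)\}\in[0,\infty],\\
J(a;g,z)&:=T(a,z,z)-2g(z)+\Lambda(a)[g].
\end{align*}
We write $\Lambda(a)\leq\Lambda(\bar a)$ if $\Lambda(a)[g]\leq\Lambda(\bar a)[g]$ for every $g\in\cG$.
\end{definition}

\begin{lemma}\label{mols}
We have
\begin{equation}\label{dual}
J(a;g,z)=\sup_{v\in V}\{2(g(v)-T(a,z,v))-T(a,v,v)\}.
\end{equation}
If this number is finite, then
\begin{equation}\label{CS}
|g(v)-T(a,z,v)|^2\leq J(a;g,z)\,\|a\|_{L^\infty}\|\nabla v\|_{L^2}^2\quad\text{for every }v\in V.
\end{equation}
If $u\in\cU(a,g)$, then $\Lambda(a)[g]=g(u)$ and $J(a;g,z)=T(a,u-z,u-z)$.
\end{lemma}

\begin{proof}
Replacing $v$ by $z+v$ in the definition of $\Lambda$ gives \eqref{dual}. Replacing $v$ by $tv$ in \eqref{dual} and optimizing in $t\in\R$ gives \eqref{CS}. If $u\in\cU(a,g)$, then $2g(v)-T(a,v,v)=g(u)-T(a,u-v,u-v)$, which yields the last two identities.
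\end{proof}

The program that we study is
\begin{equation}\label{P}
\min\Big\{\int_\Omega c_\tau a\ :\ a\in A,\ \Lambda(a)\leq\Lambda(\bar a)\Big\}.
\end{equation}
Its constraint is the family of inequalities
\begin{equation}\label{LP}
T(a,v,v)\geq2g(v)-\Lambda(\bar a)[g],\qquad v\in V,\ g\in\cG,
\end{equation}
each of which is linear in $a$. Hence the feasible set is convex and weakly-$*$ closed, and it depends on $\bar a$ only through the boundary data.

\section{Solutions with a Prescribed Sum of Squared Gradients}\label{sec:sos}

In this section $\rho>1$, $M>0$, $\tau\geq1$, $a=e^\phi\in\cA(\rho,M)$, $w:=w_\tau$, and $\theta:=\rho^{1/4}$. The letter $C$ denotes constants that depend only on $d$ and $\rho$, and $L$ denotes constants of the form $\exp(C(1+M^2))$. Both may change from line to line, and neither depends on $\tau$. Power series are treated formally until the proof of Theorem~\ref{sos}. Note that $|fg|_\rho\leq|f|_\rho|g|_\rho$.

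\subsection{Products of Harmonic Polynomials}

Let $\cP_n$ be the space of real homogeneous polynomials of degree $n$, let $\cH_n$ be the subspace of harmonic ones, and let $D_n:=\dim\cH_n\asymp(1+n)^{d-2}$. We write $\|\cdot\|$ for the $L^2$ norm on the unit sphere $\Sp$, or on $\Sp\times\Sp$, with normalized measure. We use the standard theory of spherical harmonics \cite[Chapter IV]{SW}. In particular, the spaces $\cH_n$ are irreducible and pairwise inequivalent under $O(d)$, and the squares of an orthonormal basis of $\cH_n$ sum to $D_n|x|^{2n}$.

An \emph{index} is a pair of integers $\nu=(\nu_1,\nu_2)$ with $\nu_1\geq\nu_2\geq0$. Indices are ordered componentwise. Put
\[
|\nu|:=\nu_1+\nu_2,\qquad j(\nu):=\nu_1-\nu_2,\qquad \cP_\nu:=|x|^{2\nu_2}\cH_{j(\nu)}.
\]
Then $\cP_n$ is the orthogonal sum of the $\cP_\nu$ with $|\nu|=n$. We denote the components of a power series $f$ by $f_\nu$. For $f\in\cP_n$,
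\begin{equation}\label{bern}
\max_\Sp|f|\leq C(1+n)^C\|f\|,\qquad \max_\Sp|\nabla f|\leq2n\max_\Sp|f|.
\end{equation}
The second bound follows from Euler's identity and Bernstein's inequality on great circles.

\begin{lemma}\label{select}
Let $U$ be a tensor product of spaces $\cP_n$ or $\cH_n$ whose degrees sum to $t$. If there is a nonzero $O(d)$-invariant trilinear form on $U\times\cH_j\times\cH_{j'}$, then $|j-j'|\leq t$, and $t+j+j'$ is even.
\end{lemma}

\begin{proof}
The form defines a nonzero equivariant map $U\otimes\cH_j\to\cH_{j'}$, which is onto by irreducibility. Complexify, and consider the rotations of the $(x_1,x_2)$-plane. Their weights in $U\otimes\cH_j$ have modulus at most $t+j$, whereas $(x_1+ix_2)^{j'}$ has a weight of modulus $j'$. Thus $j'\leq t+j$, and $j\leq t+j'$ by symmetry. Invariance under $x\mapsto-x$ gives the parity.
\end{proof}

We regard elements of $\cP_l\otimes\cP_m$ as polynomials $S(x,y)$ and set $(\mu S)(x):=S(x,x)$. Let $Z_n$ be the zonal harmonic of degree $n$ with $Z_n(1)=1$. For the restriction $\mu_{lm}:\cH_l\otimes\cH_m\to L^2(\Sp)$ of $\mu$, the operator $\mu_{lm}\mu_{lm}^*$ has the integral kernel $D_lD_mZ_l(x\cdot y)Z_m(x\cdot y)$. By the Funk--Hecke formula it acts on $\cH_j$ as multiplication by
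\[
\gamma(l,m,j)^2:=D_lD_m\int_\Sp (Z_lZ_mZ_j)(x_1)\,dx .
\]
Hence $\gamma(l,m,j)\geq0$ is the norm of $\mu_{lm}$ followed by the projection onto $\cH_j$. We put $\gamma_\nu:=\gamma(\nu_1,\nu_2,j(\nu))$ and note that $\gamma_{(m,m)}=\sqrt{D_m}$.

\begin{lemma}\label{temper}
For every index $\nu$ we have $\gamma_\nu>0$, and for all $l,m,j\geq0$,
\[
\gamma(l,m,j)\leq C\big(1+|l-\nu_1|+|m-\nu_2|+|j-j(\nu)|\big)^C\gamma_\nu .
\]
\end{lemma}

\begin{proof}
If $d=2$, then $Z_n(\cos\vartheta)=\cos n\vartheta$, so that $\gamma(l,m,j)\leq2$ and $\gamma_\nu\geq1/2$.

Let $d\geq3$, $\lambda:=(d-2)/2$ and $k:=(l+m+j)/2$. Dougall's linearization formula for Gegenbauer polynomials \cite[Section 6.8]{AAR} states, in our normalization, that $\int_\Sp Z_lZ_mZ_j$ vanishes unless $k$ is an integer with $k\geq\max\{l,m,j\}$, and that in this case it equals
\[
\frac{\lambda}{k+\lambda}\cdot\frac{\alpha_{k-l}\,\alpha_{k-m}\,\alpha_{k-j}\,\beta_k}{\alpha_k\,\beta_l\,\beta_m\,\beta_j},\qquad \alpha_n:=\frac{(\lambda)_n}{n!},\quad \beta_n:=\frac{(2\lambda)_n}{n!}.
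\]
The triple $(\nu_1,\nu_2,j(\nu))$ satisfies this condition with $k=\nu_1$. Each of $\alpha_n$, $\beta_n$, $D_n$ and $n+\lambda$ is comparable to a fixed real power of $1+n$. The claim follows by applying $1+n\leq(1+n')(1+|n-n'|)$ to each factor.
\end{proof}

\subsection{A Weighted Space of Power Series}

We have $w=\sum_l\omega_l|x|^{2l}$, where
\begin{equation}\label{omega}
\omega_l=\sum_{i=0}^l\frac{\tau^i}{i!}=\frac1{l!}\int_\tau^\infty t^le^{\tau-t}\,dt .
\end{equation}
The first expression shows that $1=\omega_0\leq\omega_l\leq\omega_{l+1}\leq e^\tau$ and $\omega_l\leq(l+1)\omega_{l+1}/\tau$. Let $X$ be the Banach space of power series with finite norm
\[
\|f\|_X:=\sup_\nu\frac{\|f_\nu\|}{\varpi_\nu},\qquad \varpi_\nu:=\theta^{-j(\nu)}\sqrt{\omega_{\nu_1}\omega_{\nu_2}} .
\]
Then $\|1\|_X=\|w\|_X=1$. If $\nu\leq\nu'$ and $s=|\nu'|-|\nu|$, then
\begin{equation}\label{ratio}
\varpi_\nu\leq\theta^s\varpi_{\nu'},\qquad\text{and}\qquad \varpi_\nu\leq\theta^s\sqrt{\frac{\nu_k+1}{\tau}}\,\varpi_{\nu'}\quad\text{if }\nu_k'>\nu_k .
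\end{equation}
For given $\nu'$ and $s$ there are at most $s+1$ such indices $\nu$. A right inverse $G$ of the Laplacian is defined by
\begin{equation}\label{G}
Gf:=\frac{|x|^2f}{(2\nu_1+d)(2\nu_2+2)}\in\cP_{\nu+(1,1)}\qquad\text{for }f\in\cP_\nu .
\end{equation}

A \emph{kernel} is a formal sum $S=\sum_{l,m}S_{lm}$ of blocks $S_{lm}\in\cH_l\otimes\cH_m$. Multiply an orthonormal basis of each $\cH_l$ by $\sqrt{\omega_l/D_l}$, and enumerate the resulting polynomials as $e_1,e_2,\dots$. We identify the kernel $\sum_{i,k}s_{ik}e_i(x)e_k(y)$ with the matrix $(s_{ik})$, and write $\|S\|_\op$ for its operator norm on $\ell^2$. The identity matrix satisfies $\mu I=w$. Finally, we define a right inverse $\sigma$ of $\mu$ by
\[
\sigma f:=\sum_\nu\sigma f_\nu,\qquad \sigma f_\nu:=\gamma_\nu^{-2}\mu_{\nu_1\nu_2}^*f_\nu\in\cH_{\nu_1}\otimes\cH_{\nu_2}.
\]
It is $O(d)$-equivariant and satisfies $\mu\sigma f=f$ and $\|\sigma f_\nu\|=\|f_\nu\|/\gamma_\nu$.

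\begin{lemma}\label{space}
There is $C_0=C_0(d,\rho)$ such that, for $f\in X$ and every power series $g$,
\[
\|gf\|_X\leq C|g|_{\theta^2}\|f\|_X,\qquad \|Gf\|_X\leq C\tau^{-1/2}\|f\|_X,\qquad \|\sigma f\|_\op\leq C_0\|f\|_X .
\]
\end{lemma}

\begin{proof}
Let $g_s$ be the part of $g$ of degree $s$. By Lemma~\ref{select}, a nonzero component $(g_sf_\nu)_{\nu'}$ has $|\nu'|=|\nu|+s$ and $|j(\nu')-j(\nu)|\leq s$, so that $\nu'\geq\nu$. By \eqref{ratio},
\[
\|gf\|_X\leq\sum_s(s+1)\theta^s\max_\Sp|g_s|\,\|f\|_X ,
\]
which is the first bound. The second follows from \eqref{ratio} and \eqref{G}.

For the third, let $\nu=(l,m)$ and $j=l-m$. Take any orthonormal basis $f^1,\dots,f^{D_j}$ of $\cP_\nu$, and let $F_k:\cH_m\to\cH_l$ be the integral operator on $\Sp$ with kernel $\sigma f^k$. The symmetric operator $\sum_kF_kF_k^*$ does not depend on the basis. It therefore commutes with $O(d)$ and is a multiple of the identity on $\cH_l$. Its trace is $D_j/\gamma_\nu^2$, so the squared operator norm of $F_1$ is at most $D_j/(D_l\gamma_\nu^2)$. Passing to the basis $(e_i)$ multiplies the matrix by $\sqrt{D_lD_m/(\omega_l\omega_m)}$. Consequently
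\[
\|\sigma f_\nu\|_\op\leq\frac{\sqrt{D_jD_m}}{\gamma_\nu}\,\frac{\|f_\nu\|}{\sqrt{\omega_l\omega_m}}\leq C(1+j)^C\theta^{-j}\|f\|_X ,
\]
where Lemma~\ref{temper} was applied to $\sqrt{D_m}=\gamma(m,m,0)$. For fixed $j$ these blocks occupy disjoint rows and disjoint columns, so their sum obeys the same bound. It remains to sum over $j$.
\end{proof}

\subsection{From Harmonic Polynomials to Solutions}

Put $b:=e^{\phi/2}$ and $q:=\Delta b/b=\frac12\Delta\phi+\frac14|\nabla\phi|^2$. By \eqref{bern}, $|q|_{\theta^3}\leq C(1+M^2)$. We shall use the Liouville identity
\begin{equation}\label{liou}
\nabla\cdot\big(a\nabla(v/b)\big)=b\,(\Delta-q)v .
\end{equation}
As in the classical constructions of Bergman and Vekua \cite{Vek}, the Volterra series
\[
W:=\sum_{k\geq0}(Gq)^k=\sum_{s\geq0}W_s
\]
maps harmonic polynomials to solutions of $(\Delta-q)v=0$. Here $W_0$ is the identity. For $s\geq1$, $W_s$ is the sum of the words $Gq_{t_k}\cdots Gq_{t_1}$ with $k\geq1$ and $2k+t_1+\dots+t_k=s$. By \eqref{G}, the norm of $G$ on $\cP_n$ is at most $1/(n+1)$. When a word acts on $\cH_l$, its factors $G$ thus contribute at most $\prod_{i=1}^k(l+i)^{-1}\leq1/((l+1)k!)$. Hence
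\begin{equation}\label{volt}
\|W_s\|_{\cH_l\to\cP_{l+s}}\leq\frac{\exp(\theta^6|q|_{\theta^3})}{l+1}\,\theta^{-3s}\leq\frac{L\,\theta^{-3s}}{l+1}\qquad(s\geq1).
\end{equation}
The effect on the diagonal of replacing harmonic polynomials by solutions is
\[
\cE S:=\mu\big((W\otimes W)S\big)-\mu S .
\]
For any kernel $S$, each homogeneous part of $\cE S$ is a finite sum.

We say that $S\in\cH_l\otimes\cH_m$ has \emph{type} $j$ if it lies in the sum of the subrepresentations equivalent to $\cH_j$. If such an $S$ is nonzero, Lemma~\ref{select} shows that $|l-m|\leq j\leq l+m$ and that $l+m+j$ is even. There is then a unique index $\nu$ with $|\nu|=l+m$ and $j(\nu)=j$, and it satisfies $\nu_2\leq l,m\leq\nu_1$. We call it the index of $S$.

\begin{lemma}\label{error}
Let $S=\sum_\nu\sum_{l=\nu_2}^{\nu_1}S_{\nu,l}$, where $S_{\nu,l}\in\cH_l\otimes\cH_{|\nu|-l}$ is zero or has index $\nu$. Then
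\[
\|\cE S\|_X\leq\frac{L}{\sqrt\tau}\,\sup_\nu\frac{\gamma_\nu}{\varpi_\nu}\sum_l(1+\nu_1-l)^C\|S_{\nu,l}\| .
\]
In particular, $\|\cE\sigma f\|_X\leq L\tau^{-1/2}\|f\|_X$ for every $f\in X$.
\end{lemma}

\begin{proof}
Fix $\nu$ and $l$, and put $m=|\nu|-l$. Let $s=s_1+s_2\geq1$ and $S':=(W_{s_1}\otimes W_{s_2})S_{\nu,l}$. We study the component $(\mu S')_{\nu'}$, where $|\nu'|=|\nu|+s$.

Each pair of words contributing to $S'$ contains at least one factor $G$. Its polynomials $q_t$ therefore have total degree at most $s-2$. Its contribution to $(\mu S')_{\nu'}$ is multilinear and jointly equivariant in these polynomials and in $S_{\nu,l}$. By Lemma~\ref{select}, the component vanishes unless $|j(\nu')-j(\nu)|\leq s-2$, that is, unless
\begin{equation}\label{up}
\nu'\geq\nu+(1,1).
\end{equation}

Assume \eqref{up}. The restriction of $S'$ to $\Sp\times\Sp$ is an orthogonal sum of blocks in $\cH_{l'}\otimes\cH_{m'}$ with $|l'-l|,|m'-m|\leq s$. Since $l,m\geq\nu_2$, \eqref{volt} shows that each block has norm at most $L\theta^{-3s}\|S_{\nu,l}\|/(\nu_2+1)$. Since $m-\nu_2=\nu_1-l$, Lemma~\ref{temper} gives
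\[
\gamma(l',m',j(\nu'))\leq C(1+s)^C(1+\nu_1-l)^C\gamma_\nu .
\]
Sum over $l'$, $m'$ and $s_1+s_2=s$, and bound the powers of $1+s$ by $C\theta^s$. The result is
\[
\|(\cE S_{\nu,l})_{\nu'}\|\leq\frac{L\,\theta^{-2s}}{\nu_2+1}\,(1+\nu_1-l)^C\gamma_\nu\|S_{\nu,l}\| .
\]
By \eqref{up} and \eqref{ratio}, $\varpi_\nu/(\nu_2+1)\leq\theta^s\tau^{-1/2}\varpi_{\nu'}$. The first claim follows by summing over $l$ and $\nu$, because $\sum_s(s+1)\theta^{-s}<\infty$. For $S=\sigma f$, only $l=\nu_1$ occurs and $\gamma_\nu\|S_{\nu,l}\|=\|f_\nu\|$.
\end{proof}

\subsection{The Sum-of-Squares Theorem}

The Liouville transform multiplies the target $w$ by $a$, and this is not a small perturbation. The next lemma represents $aw$ approximately by a positive kernel. It combines Calder\'on's harmonic exponentials \cite{Cal} with the inversion of a smoothing operator on polynomials, a device used in \cite{Rez}.

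\begin{lemma}\label{positive}
If $\tau\geq L$, there is a symmetric kernel $Q_0$ with
\[
\tfrac12e^{-M}I\leq Q_0\leq L\,I,\qquad \|aw-\mu Q_0\|_X\leq\frac{e^{-M}}{16\,C_0},\qquad \|\cE Q_0\|_X\leq\frac L{\sqrt\tau}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a positive polynomial.} Let $a_s$ be the homogeneous parts of $a$. We have $|a|_\rho\leq e^M$, and $a\geq e^{-M}$ on $\overline{B_\rho}$. For $n\geq1$, set
\[
p(x):=\sum_{s<2n}a_s(x)+3e^M(|x|/\rho)^{2n}.
\]
Then $|a-p|_{\theta^2}\leq4e^M\theta^{-4n}$. By Lemma~\ref{space}, we can fix $n\leq C(1+M)$ such that $\|(a-p)w\|_X\leq e^{-M}/(16C_0)$.

The quantity $e^M(|x|/\rho)^{2n}$ bounds $\sum_{s\geq2n}|a_s(x)|$ if $|x|\leq\rho$, and it bounds $\sum_{s<2n}|a_s(x)|$ if $|x|\geq\rho$. In both cases,
\[
p(x)\geq e^{-M}+e^M(|x|/\rho)^{2n}\geq L^{-1}(1+|x|^{2n}).
\]
Let $p_t:=e^{-\Delta/(4t)}p$, which is a finite sum. By \eqref{bern}, $|\Delta f|_1\leq Cn^2|f|_1$ for polynomials of degree at most $2n$. Hence $|p_t-p|_1\leq L/t$ for $t\geq1$, and so $|p_t(x)-p(x)|\leq Lt^{-1}(1+|x|^{2n})$. If $\tau\geq L$ with $L$ large enough, we obtain $p/2\leq p_t\leq2p$ for $t\geq\tau$, and therefore
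\begin{equation}\label{pt}
\tfrac12e^{-M}\leq p_t(x)\leq L(1+|x|^{2n})\qquad(x\in\R^d,\ t\geq\tau).
\end{equation}

\emph{Step 2: a positive kernel.} For $\eta\in\R^d$, let $E_\eta$ be the Taylor series of the average of
\[
\operatorname{Re}\big(e^{(\eta+i\xi)\cdot x}\,e^{(\eta-i\xi)\cdot y}\big)
\]
over all $\xi\perp\eta$ with $|\xi|=|\eta|$. The exponentials are harmonic, so $E_\eta$ is a symmetric kernel. Its finite sections are positive semidefinite, and $\mu E_\eta=e^{2\eta\cdot x}$. For a family $u_t$ of polynomials of bounded degree, with coefficients bounded and continuous in $t$, define block by block
\[
K[u_t]:=\int_\tau^\infty e^{\tau-t}\int_{\R^d}u_t(\eta)\,E_{t\eta}\,(t/\pi)^{d/2}e^{-t|\eta|^2}\,d\eta\,dt .
\]
The integrals converge because each block of $E_\eta$ grows polynomially in $\eta$. The map $K$ is linear and equivariant, and it sends nonnegative families to positive semidefinite kernels. Completing the square in $\eta$ gives the identity of Taylor series
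\begin{equation}\label{heat}
\mu K[u_t]=\int_\tau^\infty e^{\tau-t}\,e^{t|x|^2}\big(e^{\Delta/(4t)}u_t\big)(x)\,dt .
\end{equation}
We set $Q_0:=K[p_t]$. Then $\mu Q_0=pw$, which proves the second assertion.

If the $u_t$ are radial, then $K[u_t]$ is invariant. By Schur's lemma it is block diagonal with blocks $\kappa_lI$, and $\mu K[u_t]=\sum_l\kappa_l\omega_l|x|^{2l}$. For $u_t=1$, \eqref{heat} gives $K[1]=I$. For $u_t=1+|x|^{2n}$, we have $e^{\Delta/(4t)}u_t=\sum_k\pi_k(t)|x|^{2k}$ with $0\leq\pi_k(t)\leq\pi_k(1)$ and $\sum_k\pi_k(1)\leq L$. Hence
\[
\kappa_l\omega_l\leq\sum_{k\leq l}\pi_k(1)\,\omega_{l-k}\leq L\omega_l .
\]
The first assertion now follows from \eqref{pt}.

\emph{Step 3: the error.} Each block $(Q_0)_{lm}$ depends linearly and equivariantly on $p$. It is therefore an orthogonal sum of pieces of types $j\leq2n$. Let $S$ be a nonzero piece, of type $j$ and index $\nu$. The Hilbert--Schmidt norm of the matrix of $(Q_0)_{lm}$ is at most $L\sqrt{D_l}$, so
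\[
\|S\|\leq\|(Q_0)_{lm}\|\leq L\sqrt{\omega_l\omega_m/D_m}.
\]
Lemma~\ref{temper}, used with the index $(m,m)$, gives $\gamma_\nu\leq C(1+j)^C\sqrt{D_m}$. By \eqref{omega} and H\"older's inequality, the sequence $l!\,\omega_l$ is log-convex. Thus
\[
\frac{\omega_l\omega_m}{\omega_{\nu_1}\omega_{\nu_2}}\leq\frac{\nu_1!\,\nu_2!}{l!\,m!}=\prod_{i=1}^{\nu_1-l}\frac{l+i}{\nu_2+i}\leq(1+j)^j .
\]
Since $j\leq2n\leq C(1+M)$, these estimates yield $\gamma_\nu\|S\|\leq L\varpi_\nu$. At most $2n+1$ pieces have a given index, and $\nu_1-l\leq2n$ for each. Lemma~\ref{error} gives the third assertion.
\end{proof}

\begin{theorem}\label{sos}
Let $d\geq2$ and $\rho>1$. There is $C_1=C_1(d,\rho)$ with the following property. If $M>0$, $\tau\geq\tau_0:=\exp(C_1(1+M^2))$ and $a\in\cA(\rho,M)$, then there are a smooth map $z=(z_i):B_1\to\ell^2$ and bounded symmetric operators $S_1,\dots,S_d$ on $\ell^2$ such that, in $B_1$,
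\begin{equation}\label{main}
\nabla\cdot(a\nabla z_i)=0,\qquad \sum_i|\nabla z_i|^2=c_\tau,\qquad \langle S_kz,z\rangle=x_k .
\end{equation}
For each $0<r<1$ there is $C_2=C_2(d,\rho,M,\tau,r)$ that bounds $\|S_k\|_\op$ and $\|z\|_{C^2(B_r;\ell^2)}$, and such that $a\nabla z$ differs on $B_r$ from its Taylor polynomial of degree $N$ at the origin by at most $C_2r^{N/2}$.
\end{theorem}

\begin{proof}
Each smallness condition below holds for $\tau\geq L$, and these conditions determine $C_1$.

We first construct the function to be represented. By Euler's identity,
\[
\nabla b\cdot\nabla w=\sum_{s,l\geq1}2sl\,\omega_l\,b_s\,|x|^{2l-2}.
\]
The term with given $s$ and $l$ has components of index at least $(l-1,l-1)$. By \eqref{G}, its image under $G$ has norm at most $s\,\omega_l\max_\Sp|b_s|/(2l)$. The components $\nu'$ of this image satisfy $\nu'\geq(l,l)$ and $|\nu'|=2l+s$, hence $\nu_1'>l$. Since $\omega_l=\varpi_{(l,l)}$, \eqref{ratio} gives
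\[
\|G(\nabla b\cdot\nabla w)\|_X\leq\tau^{-1/2}\sum_ss\,\theta^s\max_\Sp|b_s|\leq L\tau^{-1/2}.
\]
By Lemma~\ref{space}, $Gq$ has norm at most $1/2$ on $X$. So
\[
y:=-2(I-Gq)^{-1}G(\nabla b\cdot\nabla w)
\]
satisfies $\|by\|_X\leq L\tau^{-1/2}$ and $(\Delta-q)y=-2\nabla b\cdot\nabla w$. Because $\Delta b=qb$, it follows that
\begin{equation}\label{target}
(\Delta-q)(bw+y)=b\,\Delta w .
\end{equation}

By Lemma~\ref{error}, $\cE\sigma$ also has norm at most $1/2$ on $X$. Define
\[
f:=(I+\cE\sigma)^{-1}\big(aw+by-\mu Q_0-\cE Q_0\big),\qquad f^k:=(I+\cE\sigma)^{-1}(ax_k).
\]
Lemmas~\ref{positive} and~\ref{space} give $\|f\|_X\leq e^{-M}/(4C_0)$ and $\|f^k\|_X\leq L$. Let $Q$ and $Q_k$ be the symmetric parts of $Q_0+\sigma f$ and $\sigma f^k$. Then $\frac14e^{-M}I\leq Q\leq LI$ and $\|Q_k\|_\op\leq L$. Symmetrization does not change the diagonal, so
\begin{equation}\label{diag}
\mu\big((W\otimes W)Q\big)=aw+by,\qquad \mu\big((W\otimes W)Q_k\big)=ax_k .
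\end{equation}

We turn to convergence. Put $v_i:=We_i$. From $\|e_i\|\leq e^{\tau/2}$, \eqref{bern}, \eqref{volt} and the polynomial growth of $D_l$, we get, for each $r_1<1$ and each multi-index $\alpha$,
\begin{equation}\label{abs}
\sum_i|\partial^\alpha v_i|_{r_1}\leq C(d,\rho,M,\tau,r_1,\alpha).
\end{equation}
Elements of $X$ likewise converge in $B_1$ with all derivatives, since $\varpi_\nu\leq e^\tau$. The entries of $Q$ and $Q_k$ are bounded. Thus all series in \eqref{target} and \eqref{diag} converge absolutely, and these identities hold pointwise in $B_1$.

By \eqref{liou}, the components of $\zeta:=(v_i/b)_i$ solve $\nabla\cdot(a\nabla\zeta_i)=0$. The same is then true for $z:=Q^{1/2}\zeta$. With $S_k:=Q^{-1/2}Q_kQ^{-1/2}$, \eqref{diag} reads
\[
\sum_iz_i^2=\frac{bw+y}{b},\qquad\langle S_kz,z\rangle=x_k .
\]
Applying $\nabla\cdot(a\nabla\,\cdot\,)$ to the first identity and using \eqref{liou} and \eqref{target}, we find $2a\sum_i|\nabla z_i|^2=a\Delta w$. This proves \eqref{main}.

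The bounds on $S_k$ and $z$ follow from those on $Q$ and $Q_k$ and from \eqref{abs}. Finally, $a\nabla z=Q^{1/2}(b\nabla v_i-v_i\nabla b)_i$. By \eqref{abs} with $r_1=\sqrt r$, the terms of degree greater than $N$ sum on $B_r$ to at most a constant times $(r/r_1)^N=r^{N/2}$.
\end{proof}

\begin{remark}
The two factors of $w_\tau$ have different roles in the proof. The pole makes $\omega_l$ nondecreasing, which controls multiplication by power series at high degrees. The Gaussian makes $\omega_l/\omega_{l+1}$ small at low degrees, where \eqref{volt} gives no smallness.
\end{remark}

\section{Exact Recovery and Error Estimates}\label{sec:rec}

In this section and the next we assume that
\begin{equation}\label{H}
\Omega\subset B_r,\qquad r<1<\rho,\qquad \bar a\in\cA(\rho,M),\qquad\tau\geq\tau_0 .
\end{equation}
Constants $C$ may now depend on $d,\rho,M,\tau$ and $r$. Let $z$ and $S_k$ be given by Theorem~\ref{sos} for $\bar a$, and let $g_i:=T(\bar a,z_i,\cdot)\in\cG$. Then $z_i\in\cU(\bar a,g_i)$ and $\sum_i\|g_i\|_*^2\leq C$. These currents are used only in the proofs. For a sequence $v=(v_i)\subset V$, we write $\|\nabla v\|^2:=\sum_i\|\nabla v_i\|_{L^2(\Omega)}^2$.

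\begin{lemma}\label{test}
Assume \eqref{H}. For every $f\in L^\infty(\Omega)$ there is $v=(v_i)\subset V$ with $\|\nabla v\|\leq1$ and
\[
\|f\|_{L^2(\Omega)}\leq C\sum_iT(f,z_i,v_i).
\]
\end{lemma}

\begin{proof}
Applying $\nabla$ and $\nabla\cdot(\bar a\nabla\,\cdot\,)$ to $\langle S_kz,z\rangle=x_k$ gives
\[
2\sum_i(S_kz)_i\nabla z_i=\nabla x_k,\qquad 2\bar a\sum_i\nabla(S_kz)_i\cdot\nabla z_i=\partial_k\bar a .
\]
Hence, for $\varphi\in V$,
\[
\sum_i\nabla z_i\cdot\nabla\big(2\varphi\,(S_kz)_i\big)=\frac{\partial_k(\bar a\varphi)}{\bar a}.
\]
Extend $f$ by zero, let $\psi\in H^2(B_1)\cap H^1_0(B_1)$ solve $\Delta\psi=f$, and put $v:=(2/\bar a)\sum_k(\partial_k\psi)\,S_kz$. Then $\|\nabla v\|\leq C\|f\|_{L^2}$ and $\sum_i\nabla z_i\cdot\nabla v_i=f/\bar a$. Consequently $\sum_iT(f,z_i,v_i)\geq e^{-M}\|f\|_{L^2}^2$, and it remains to normalize $v$.
\end{proof}

The following theorem is our main result.

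\begin{theorem}\label{exact}
Assume \eqref{H}. Then $\bar a$ is the unique solution of \eqref{P}. Moreover, every $a\in A$ with $\Lambda(a)\leq\Lambda(\bar a)$ satisfies
\begin{equation}\label{growth}
\|a-\bar a\|_{L^2(\Omega)}^2\leq C\,\|a\|_{L^\infty(\Omega)}\int_\Omega c_\tau(a-\bar a).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{mols}, $g_i(z_i)=\Lambda(\bar a)[g_i]=T(\bar a,z_i,z_i)$. For feasible $a$, \eqref{main} therefore gives
\[
0\leq\sum_iJ(a;g_i,z_i)=\int_\Omega c_\tau(a-\bar a)+\sum_i\big(\Lambda(a)[g_i]-\Lambda(\bar a)[g_i]\big)\leq\int_\Omega c_\tau(a-\bar a).
\]
As $\bar a$ is feasible, it is a minimizer. Let $v$ be given by Lemma~\ref{test} for $f=\bar a-a$. Since $T(f,z_i,v_i)=g_i(v_i)-T(a,z_i,v_i)$, inequality \eqref{CS} and the Cauchy--Schwarz inequality yield
\[
\|f\|_{L^2}^2\leq C\|a\|_{L^\infty}\sum_iJ(a;g_i,z_i).
\]
This proves \eqref{growth}, which implies uniqueness.
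\end{proof}

We next allow noise and finitely many experiments. For $N\in\mathbb N$, let $\cG_N\subset\cG$ consist of the currents $v\mapsto\int_{\partial\Omega}(F\cdot n)\,v$, where $F$ is a divergence-free polynomial vector field of degree at most $N$. Put $\cG_\infty:=\cG$ and $r^\infty:=0$. The data are a quadratic form $\Lambda^\delta$ on $\cG_N$ with
\begin{equation}\label{data}
|\Lambda^\delta[g]-\Lambda(\bar a)[g]|\leq\delta\|g\|_*^2\qquad\text{for every }g\in\cG_N .
\end{equation}
Given $\beta\geq e^M$, consider
\begin{equation}\label{Pd}
\min\Big\{\int_\Omega c_\tau a:\ 0\leq a\leq\beta,\ \ \Lambda(a)[g]\leq\Lambda^\delta[g]+\delta\|g\|_*^2\ \text{ for every }g\in\cG_N\Big\}.
\end{equation}

\begin{theorem}\label{noise}
Assume \eqref{H} and \eqref{data}, with $\delta\geq0$ and $N\in\mathbb N\cup\{\infty\}$, and let $\beta\geq e^M$. Then \eqref{Pd} has a solution. Every solution, and more generally every feasible $a$ with $\int_\Omega c_\tau a\leq\int_\Omega c_\tau\bar a$, satisfies
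\[
\|a-\bar a\|_{L^2(\Omega)}\leq C\sqrt\beta\,\big(\sqrt\delta+r^{N/2}\big).
\]
\end{theorem}

\begin{proof}
The feasible set contains $\bar a$. It is bounded and, as in \eqref{LP}, weakly-$*$ closed. Hence a solution exists, and its cost is at most that of $\bar a$.

Let $\tilde g_i$ be the orthogonal projection of $g_i$ onto $\cG_N$. The Taylor polynomials of the divergence-free field $\bar a\nabla z_i$ are divergence-free. The last assertion of Theorem~\ref{sos} thus gives
\begin{equation}\label{tail}
\sum_i\|g_i-\tilde g_i\|_*^2\leq Cr^N .
\end{equation}
By \eqref{dual}, $J(\bar a;\tilde g_i,z_i)=\Lambda(\bar a)[\tilde g_i-g_i]\leq e^M\|\tilde g_i-g_i\|_*^2$. Together with \eqref{main} and \eqref{data}, this shows that for every $a\in A$,
\begin{equation}\label{Theta}
\begin{aligned}
\Theta(a)&:=\sum_i\big(T(a,z_i,z_i)-2\tilde g_i(z_i)+\Lambda^\delta[\tilde g_i]+\delta\|\tilde g_i\|_*^2\big)\\
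&\leq\int_\Omega c_\tau(a-\bar a)+C(\delta+r^N).
\end{aligned}
\end{equation}
For $a$ as in the statement, it follows that $\sum_iJ(a;\tilde g_i,z_i)\leq\Theta(a)\leq C(\delta+r^N)$. Now write
\begin{equation}\label{split}
T(\bar a-a,z_i,v_i)=(g_i-\tilde g_i)(v_i)+\big(\tilde g_i(v_i)-T(a,z_i,v_i)\big).
\end{equation}
We bound the first term by \eqref{tail} and the second by \eqref{CS}, sum over $i$, and apply Lemma~\ref{test}.
\end{proof}

\begin{remark}
Assume \eqref{geom}, and let $a_1,a_2\in\cA(\rho,M)$ satisfy $|\Lambda(a_1)[g]-\Lambda(a_2)[g]|\leq\delta\|g\|_*^2$ on $\cG$. Apply Theorem~\ref{noise} with $N=\infty$ and $\Lambda^\delta=\Lambda(\bar a)$, taking for $\bar a$ the coefficient with the larger cost. This gives $\|a_1-a_2\|_{L^2(\Omega)}\leq C\sqrt\delta$. The exponent is independent of $d$, $M$ and the ratio $\rho/r$.
\end{remark}

\section{Computational Framework}\label{sec:fem}

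Let $\Omega$ be a Lipschitz polyhedron with a conforming shape-regular simplicial mesh of size $h$. Let $V_h\subset V$ be the space of continuous piecewise polynomials of degree $d$, with basis $(\varphi_i)$. Let $A_h$ be the set of piecewise constant functions with values in $[0,\beta]$. For finite $N$, we minimize $\int_\Omega c_\tau a$ over $a\in A_h$ subject to
\begin{equation}\label{Ph}
2g(v)-T(a,v,v)\leq\Lambda^\delta[g]+\delta\|g\|_*^2\qquad\text{for all }v\in V_h,\ g\in\cG_N .
\end{equation}
To write this in matrix form, fix a basis $(g^k)$ of $\cG_N$. Let $\mathsf K(a)_{ij}:=T(a,\varphi_i,\varphi_j)$ and $\mathsf P_{ik}:=g^k(\varphi_i)$, and let $\mathsf Y$ and $\mathsf H$ be the matrices of the quadratic forms $\Lambda^\delta$ and $\|\cdot\|_*^2$. The discrete problem is the semidefinite program
\begin{equation}\label{SDP}
\min_{a\in A_h}\int_\Omega c_\tau a\qquad\text{subject to}\qquad
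\begin{pmatrix}\mathsf K(a)&\mathsf P\\ \mathsf P^T&\mathsf Y+\delta\mathsf H\end{pmatrix}\succeq0 .
\end{equation}
The singular Neumann stiffness matrix $\mathsf K(a)$ enters linearly and is not inverted.

\begin{theorem}\label{fem}
In this setting, assume \eqref{H}, \eqref{data} and $\beta\geq e^M$. Then \eqref{SDP} has a solution, and every solution $a$ satisfies
\[
\|a-\bar a\|_{L^2(\Omega)}\leq C\big(\sqrt\delta+r^{N/2}+\sqrt h\big),
\]
where $C$ may also depend on $\beta$, $\Omega$ and the shape regularity of the mesh.
\end{theorem}

\begin{proof}
The cellwise maximum of $\bar a$ belongs to $A_h$, is feasible, and exceeds $\bar a$ by at most $Ch$. So a solution $a$ exists by compactness, and $\int_\Omega c_\tau(a-\bar a)\leq Ch$. Put $t:=(\delta+r^N+h)^{1/2}$. Since $a$ and $\bar a$ are bounded, we may assume $t\leq1$. By \eqref{Theta}, $\Theta(a)\leq Ct^2$.

Let $z^h$ be the piecewise linear interpolant of $z$, so that $\|\nabla(z-z^h)\|\leq Ch$. Let $v=(v_i)\subset V_h$ with $\|\nabla v\|\leq1$. Apply \eqref{Ph} to the pairs $(z_i^h+tv_i,\tilde g_i)$ and sum over $i$. Replacing $z^h$ by $z$ changes the result by at most $Ch$. Hence
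\[
2t\sum_i\big(\tilde g_i(v_i)-T(a,z_i,v_i)\big)\leq\Theta(a)+\beta t^2+Ch\leq Ct^2 .
\]
By \eqref{tail}, \eqref{split} and homogeneity,
\begin{equation}\label{disc}
\sum_iT(\bar a-a,z_i,v_i)\leq Ct\,\|\nabla v\|\qquad\text{for }v\subset V_h .
\end{equation}

To pass to sequences in $V$, we use the standard Fortin operator \cite{BR}. For $u\in V$, let $\Pi_hu\in V_h$ be its Cl\'ement interpolant, corrected by multiples of the face bubbles so that $u-\Pi_hu$ has mean zero on every face. The bubbles have degree $d$, and $\|\nabla\Pi_hu\|_{L^2}\leq C\|\nabla u\|_{L^2}$. By the divergence theorem, $\nabla(u-\Pi_hu)$ has mean zero on every cell. The $\ell^2$-valued field $(\bar a-a)\nabla z$ differs from its cell averages by at most $Ch$. Therefore
\[
\Big|\sum_iT(\bar a-a,z_i,v_i-\Pi_hv_i)\Big|\leq Ch\,\|\nabla v\|\qquad\text{for }v\subset V .
\]
Since $h\leq t$, \eqref{disc} extends to $v\subset V$, and Lemma~\ref{test} gives the claim.
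\end{proof}

\section{Sharpness of the Radius}\label{sec:sharp}

We now drop the normalization \eqref{geom} and put $r_\Omega:=\sup_\Omega|x|$. For $\rho,\eta>0$ and entire functions $f$ that are real on $\R^d$, set
\[
\|f\|_{\rho,\eta}:=|f|_\rho+\sup\{|f(\zeta)|:\ \zeta\in\mathbb C^d,\ \operatorname{dist}(\zeta,\Omega)\leq\eta\}.
\]
For $0<\varepsilon\leq1/2$, let $A_\varepsilon$ be the convex set of such functions $a$ with $\|a-1\|_{\rho,\eta}<\varepsilon$. We call $R:A_\varepsilon\to\R$ an \emph{exact cost} if every $\bar a\in A_\varepsilon$ is the unique minimizer of $R$ on $\{a\in A_\varepsilon:\Lambda(a)\leq\Lambda(\bar a)\}$.

We have $A_\varepsilon\subset\cA(\rho,\log2)$. If $\rho>r_\Omega$, Theorem~\ref{exact} and a dilation thus provide a linear exact cost, for all $\eta$ and $\varepsilon$. The proof of the opposite statement uses two familiar effects. Oscillations lower the effective conductivity at second order, as in homogenization, while their first-order effect on the boundary data can be exponentially small, as in \cite{Man}.

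\begin{theorem}\label{sharp}
Assume that $\partial\Omega$ lies in the zero set of a nonzero real polynomial, and let $0<\rho<r_\Omega$. Then there is $\eta>0$ such that, for every $0<\varepsilon\leq1/2$, no convex function on $A_\varepsilon$ is an exact cost.
\end{theorem}

\begin{proof}
Throughout, $u\in V$ denotes a harmonic function with $\|\nabla u\|_{L^2(\Omega)}=1$. Constants are independent of $u$ and of the integer $k$.

\emph{Step 1: an oscillating perturbation.} Choose $x_0\in\Omega$ with $|x_0|>\rho$, and linearly independent unit vectors $\xi_1,\dots,\xi_d$ with $x_0\cdot\xi_i>\rho$. Let $P_i(x):=(x\cdot\xi_i/x_0\cdot\xi_i)^n$, where $n$ is odd and so large that $|P_i|_\rho\leq1/10$. Then $P=(P_i)$ is a homeomorphism of $\R^d$ with a holomorphic inverse near $P(x_0)=(1,\dots,1)$.

Let $I_t:=(1-t,1+t)^d$. By Poisson's formula, $\nabla u$ extends holomorphically, with a uniform bound, to a fixed complex neighborhood of $x_0$. We can therefore choose $0<\kappa\leq1/10$ such that $P^{-1}(\overline{I_{2\kappa}})\subset\Omega$ and such that
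\[
F(y):=|\nabla u|^2(P^{-1}(y))\,|\det DP^{-1}(y)|
\]
extends holomorphically to the polydisc $\{|y_i-1|<3\kappa\}$, with $|F|\leq C$ there. Define the entire functions
\[
\chi_k(y):=\Big(\frac k\pi\Big)^{d/2}\int_{I_\kappa}e^{-k\sum_i(y_i-y_i')^2}\,dy',\qquad \varphi_k:=\chi_k(P)\sum_{i=1}^d\cos(kP_i),
\]
and put $s_k:=e^{-k\kappa^2/4}$.

For $y'\in I_\kappa$ we have $y_i'^2-y_i'/5-1/100\geq3/5$. Submultiplicativity gives $|\varphi_k|_\rho\leq Ck^{d/2}e^{k/10-3kd/5}\leq C$. On $\mathbb C^d$ we have $|\varphi_k|\leq d\exp(k|\operatorname{Im}P|^2+k|\operatorname{Im}P|)$. Fix $\eta>0$ such that $|\operatorname{Im}P|^2+|\operatorname{Im}P|\leq\kappa^2/8$ within distance $\eta$ of $\Omega$. Then
\begin{equation}\label{small}
\|s_k\varphi_k\|_{\rho,\eta}\to0 .
\end{equation}

\emph{Step 2: the first-order effect.} Outside $P^{-1}(I_{2\kappa})$ we have $|\varphi_k|\leq Ck^{d/2}e^{-k\kappa^2}$. Inside, we change variables and are led to the real parts of the integrals
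\[
\int_{I_{2\kappa}}F(y)\,e^{iky_j-k\sum_l(y_l-y_l')^2}\,dy,\qquad y'\in I_\kappa .
\]
Move the segment of integration in $y_j$ to height $\operatorname{Im}y_j=\kappa$. On the new segment, the exponential has modulus at most $e^{-k(\kappa-\kappa^2)}\leq e^{-k\kappa^2}$. On the two vertical sides it is also at most $e^{-k\kappa^2}$, because $|\operatorname{Re}y_j-y_j'|\geq\kappa$ there. Hence
\begin{equation}\label{first}
\Big|\int_\Omega\varphi_k|\nabla u|^2\Big|\leq Ck^{d/2}e^{-k\kappa^2}\leq Cs_k^2 .
\end{equation}

\emph{Step 3: the second-order effect.} Let $\psi\geq0$ be the square of the polynomial in the hypothesis. Let $\Pi$ be the orthogonal projection of $L^2(\Omega;\R^d)$ onto $\nabla H_0^1(\Omega)$. We claim that for every $\lambda>0$ there is $K$ such that
\begin{equation}\label{second}
\int_\Omega\psi|\nabla u|^2\leq\lambda+K\|\Pi(\varphi_k\nabla u)\|_{L^2}^2\qquad\text{for all }u\text{ and all }k\geq K .
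\end{equation}
Otherwise, along some sequence $k\to\infty$, there are $u_k$ with $\int_\Omega\psi|\nabla u_k|^2\geq\lambda$ and $\Pi(\varphi_k\nabla u_k)\to0$. After passing to a subsequence, $\nabla u_k$ converges locally uniformly to the gradient of a harmonic function $u_\infty$.

Let $\zeta\in C_c^\infty(P^{-1}(I_\kappa))$. The functions $v_k:=k^{-1}\zeta\sin(kP_i)$ are bounded in $H_0^1(\Omega)$, and $\chi_k(P)\to1$ uniformly on the support of $\zeta$. The Riemann--Lebesgue lemma in the coordinates $y=P(x)$ gives
\[
0=\lim\int_\Omega\varphi_k\nabla u_k\cdot\nabla v_k=\frac12\int_\Omega\zeta\,\nabla u_\infty\cdot\nabla P_i,\qquad i=1,\dots,d .
\]
So $\nabla u_\infty$ vanishes on an open set, and hence on $\Omega$. Since $\psi$ vanishes on $\partial\Omega$, we obtain $\int_\Omega\psi|\nabla u_k|^2\to0$. This contradiction proves \eqref{second}.

\emph{Step 4: comparison of boundary data.} Let $\mathcal D(a)[u]:=\min\{T(a,v,v):v\in u+H_0^1(\Omega)\}$. By the definition of $\Lambda$, if $\mathcal D(\bar a)[u]\leq\mathcal D(a)[u]$ for all $u$, then $\Lambda(a)\leq\Lambda(\bar a)$. For $|f|\leq1/2$ we have
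\begin{equation}\label{two}
-2\|f\|_{L^\infty}^2\leq\mathcal D(1+f)[u]-1-\int_\Omega f|\nabla u|^2\leq-\tfrac12\|\Pi(f\nabla u)\|_{L^2}^2 .
\end{equation}
The upper bound results from the choice $\nabla v=\nabla u-\frac12\Pi(f\nabla u)$. The lower bound results from
\[
(1+f)|\nabla v|^2\geq2\nabla u\cdot\nabla v-\frac{|\nabla u|^2}{1+f},
\]
together with $\int_\Omega\nabla u\cdot\nabla v=1$ and $(1+f)^{-1}\leq1-f+2f^2$.

Fix $0<\lambda\leq1$, take $K$ from \eqref{second}, and put $t_k:=s_k^2/(2K)$. For large $k$, \eqref{first}--\eqref{two} give
\begin{align*}
\mathcal D(1\pm s_k\varphi_k)[u]&\leq1+t_k\Big(\lambda-\int_\Omega\psi|\nabla u|^2\Big)+Cs_k^3,\\
\mathcal D\big(1+t_k(2\lambda-\psi)\big)[u]&\geq1+t_k\Big(2\lambda-\int_\Omega\psi|\nabla u|^2\Big)-Ct_k^2 .
\end{align*}
Since $s_k^3+t_k^2=o(t_k)$, it follows that, for large $k$ and both signs,
\begin{equation}\label{both}
\Lambda\big(1+t_k(2\lambda-\psi)\big)\leq\Lambda(1\pm s_k\varphi_k).
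\end{equation}

\emph{Step 5: conclusion.} Suppose that $R$ is a convex exact cost on $A_\varepsilon$. Fix $t_*>0$ such that $1+t_*(2\lambda-\psi)\in A_\varepsilon$ for all $|\lambda|\leq1$. For $0<\lambda\leq1$ and large $k$, the coefficients in \eqref{both} lie in $A_\varepsilon$ by \eqref{small}, and $t_k\leq t_*$. Convexity and exactness give
\[
R(1)\leq\tfrac12R(1+s_k\varphi_k)+\tfrac12R(1-s_k\varphi_k)\leq R\big(1+t_k(2\lambda-\psi)\big).
\]
By convexity along the ray, $R(1)\leq R(1+t_*(2\lambda-\psi))$. The right-hand side is a finite convex function of $\lambda\in[-1,1]$, so it is continuous at $0$. Thus $R(1)\leq R(1-t_*\psi)$. But $1$ is feasible for $\bar a=1-t_*\psi$, because $\psi\geq0$, and it differs from $\bar a$. This contradicts uniqueness.
\end{proof}

\begin{remark}
The hypothesis on $\partial\Omega$ holds for balls, ellipsoids and polyhedra. The norm $\|\cdot\|_{\rho,\eta}$ dominates every $C^m(\overline\Omega)$ norm. On such domains, therefore, no convex cost is exact for this constraint on any $C^m$ neighborhood of the coefficient $1$. In particular, the result of \cite{Har} has no counterpart for these smoothness classes. Theorem~\ref{sharp} concerns costs that are fixed before the data are seen and the constraint $\Lambda(a)\leq\Lambda(\bar a)$. It does not exclude convex formulations of other kinds.
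\end{remark}

\section{Concluding Remarks}\label{sec:end}

For the classes $\cA(\rho,M)$ with $\overline\Omega\subset B_\rho$, the interior information that the MOLS method needs can be prescribed in advance. Calder\'on's problem with full boundary data then becomes the minimization of an explicit linear functional over a convex set of possibly noncoercive coefficients. For balls and polyhedra, $r_\Omega$ is the critical radius for such a formulation. We have not settled the case $\rho=r_\Omega$.

Our constants are large. The threshold $\tau_0$ is exponential in $M^2$, and the constants in the error estimates grow exponentially with $\tau$. We have not tested the method numerically, and it would be useful to know the smallest admissible $\tau$ in examples. We also leave open the case of currents supported on part of the boundary, and the extension to the pure traction problem of linear elasticity.

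\end{document}
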